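\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eb}{\varepsilon_{\mathrm{bias}}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{One Contraction Suffices in Concave Multi-Objective\\ Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In concave multi-objective reinforcement learning, an agent maximizes a concave function $f$ of several discounted returns. Evaluating $\nabla f$ at estimated returns biases the policy gradient. Ganesh and Aggarwal showed that Natural Policy Gradient (NPG) with a multi-level Monte Carlo (MLMC) estimator nevertheless reaches accuracy $\epsilon$, above an approximation floor, from $\widetilde{\cO}(\epsilon^{-2})$ samples.

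We give a short, self-contained proof for the same algorithm and parameters. Bias and mean-square error are merged into one norm, in which each step of the NPG inner loop is a contraction. The proof needs no stationarity analysis, no smoothness of the objective in the policy parameter, and no general theorem on stochastic linear recursions. The same contraction gives the companion theorem for vanilla NPG. When the assumptions hold on all of $\R^d$, a recent observation of Naskar et al.\ provides a further shortcut. We show that this shortcut fails on general parameter sets, which our proof covers.
\end{abstract}

\section{Introduction}

An agent with $M$ reward signals assigns to each policy $\pi$ a vector $\J^\pi\in\R^M$ of expected discounted returns. Preferences such as fairness among the objectives are modeled by maximizing $f(\J^\pi)$ for a concave $f$. The gradient of this utility is an ordinary policy gradient in which the rewards are weighted by $\lambda=\nabla f(\J^\pi)$. These weights are unknown. Estimating them from $b$ trajectories can leave a bias of order $b^{-1/2}$, and the policy-gradient analysis of Bai, Agarwal and Aggarwal \cite{bai} requires $\widetilde{\cO}(\epsilon^{-4})$ samples.

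Ganesh and Aggarwal \cite[Theorem 1]{GA} lowered this to $\widetilde{\cO}(\epsilon^{-2})$ by estimating the weights with MLMC. Their proof starts from a Kullback--Leibler (KL) potential inequality. It controls the second-order term through a stationarity lemma, which rests on a smoothness result from \cite{bai}. It then follows bias and variance separately from the weights to the gradient, and from the gradient to the NPG direction. The last step invokes a theorem on stochastic linear recursions with eight hypotheses \cite[Theorem 2]{GA25}. This raises a question:
\[
\fbox{\begin{minipage}{0.9\linewidth}\centering
Does the $\widetilde{\cO}(\epsilon^{-2})$ guarantee for MLMC-NPG have a direct proof that avoids these intermediate results?
\end{minipage}}
\]
We show that it does.

\paragraph{Technical overview and novelty.}
The algorithm tolerates a bias of order $\epsilon$ and, because its step size is small, noise of order one. We therefore measure a random vector by
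\[
\|X\|_\epsilon=\|\E X\|+\epsilon\sqrt{\E\|X\|^2}.
\]
Multiplication by an independent random matrix $A$ increases this norm by a factor of at most $\|\E A^\top A\|^{1/2}$. This one fact shows that the inner loop contracts, and it also bounds the effect of inexact weights. The MLMC weights have error $\widetilde{\cO}(\epsilon)$ in this norm. By a geometric series, so does the NPG direction. That estimate bounds both error terms of the KL inequality, and the theorem follows.

\subsection{Main Contributions}

\begin{itemize}
\item \textbf{A direct proof for MLMC-NPG.} We prove the main theorem of \cite{GA} from four elementary lemmas, with explicit constants and for every outer step size (Theorem~\ref{thm:mlmc}). The only results from reinforcement learning that we quote are the policy gradient theorem and the performance difference identity.
\item \textbf{The same contraction for vanilla NPG.} Changing the weight in the norm from $\epsilon$ to $\sqrt\epsilon$ and adding one ascent inequality gives the second theorem of \cite{GA}, with a corrected smoothness constant (Theorem~\ref{thm:npg}).
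\end{itemize}

\subsection{Related Works}

\paragraph{Natural policy gradient.}
The KL potential argument, used with a small step size and a direct bound on the update, is the regret lemma of Agarwal et al.\ \cite{agarwal}. It was carried over to concave utilities in \cite{bai}. Mondal and Aggarwal \cite{mondal} observed that its first-order term involves only the conditional bias of the update. Lemma~\ref{lem:outer} is this known argument. Separate bias and mean-square bounds for the inner recursion appear in \cite{GMA,GA25}. Our contribution is to replace them, and the other intermediate results of \cite{GA}, by Lemmas~\ref{lem:product} and~\ref{lem:inner}.

\paragraph{Multi-level Monte Carlo.}
Randomized MLMC for functions of expectations is due to Blanchet and Glynn \cite{BG}. Lemma~\ref{lem:mlmc} is the standard calculation for the truncated estimator, as in \cite{asi,GA}.

\paragraph{Assumptions imposed on the whole space.}
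Naskar et al.\ \cite[Theorem 3.5, Corollary 3.6]{naskar} showed for scalar rewards that, if the usual NPG assumptions hold on all of $\R^d$, then every policy in the class is already within the approximation floor. Their argument extends to concave utilities, as we record in Proposition~\ref{prop:whole}. However, \cite{GA} assumes the approximation bound only on a set $\Theta\subseteq\R^d$. Appendix~\ref{app:examples} gives an instance with an arbitrarily small floor and an initial gap of $1/2$. A proof for general $\Theta$ must therefore analyze the algorithm.

\section{Problem Setting}

Consider a Markov decision process with discount factor $\gamma\in(0,1)$, a fixed initial distribution, and a reward vector $\mathbf r(s,a)\in[0,1]^M$. Write $\mathbf r_t=\mathbf r(s_t,a_t)$. A policy $\pi$ has return vector
\[
\J^\pi=\E_\pi\sum_{t\ge0}\gamma^t\mathbf r_t\in\mathcal X:=\bigl[0,\tfrac1{1-\gamma}\bigr]^M .
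\]
Let $\mathbf A^\pi(s,a)\in\R^M$ collect the advantage functions of the $M$ rewards. Let $\nu^\pi=(1-\gamma)\sum_t\gamma^t\Pr_\pi((s_t,a_t)\in\cdot)$ be the occupancy measure, and let $d^\pi$ be its state marginal. Unsubscripted norms are Euclidean or operator norms.

The policies $\pi_\theta$ are indexed by $\theta\in\R^d$, and the objective on $\Theta\subseteq\R^d$ is $U(\theta)=f(\J^{\pi_\theta})$. For an optimal policy $\pi^*$, set $U^*=f(\J^{\pi^*})$ and $\nu^*=\nu^{\pi^*}$. Assumptions are numbered as in \cite{GA}.

\begin{assumption}[Concavity]\label{a:concave}
$f$ is concave.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
Each $\partial_m f$ is $L_f$-Lipschitz on $\mathcal X$.
\end{assumption}

Let $C$ be an upper bound for all $|\partial_m f|$ on $\mathcal X$.

\paragraph{Policy gradient and natural policy gradient.}
Let $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$. Along a trajectory of $\pi_\theta$, write $\psi_t=\psi_\theta(s_t,a_t)$ and $S_h=\sum_{t=0}^h\psi_t$. The performance difference identity \cite{KL} and the policy gradient theorem for bounded scores \cite{sutton,BB} state that
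\begin{align}
\J^{\pi^*}-\J^{\pi_\theta}&=\tfrac1{1-\gamma}\,\E_{\nu^*}\mathbf A^{\pi_\theta},\label{eq:pd}\\
D_\theta:=\bigl[\nabla_\theta J_1^{\pi_\theta},\dots,\nabla_\theta J_M^{\pi_\theta}\bigr]&=\E\sum_{h\ge0}\gamma^hS_h\mathbf r_h^\top.\label{eq:pg}
\end{align}
With the weights $\lambda_\theta=\nabla f(\J^{\pi_\theta})$, we have $\nabla U(\theta)=D_\theta\lambda_\theta$. The Fisher matrix and the NPG direction are
\[
F_\theta=(1-\gamma)\,\E\sum_{h\ge0}\gamma^h\psi_h\psi_h^\top,\qquad
\omega_\theta^*=F_\theta^{-1}D_\theta\lambda_\theta .
\]

\section{Algorithm}

This section restates the two methods of \cite{GA}. They differ only in how the weights are estimated. All trajectories have length $H$ and are drawn independently under the current policy.

\subsection{Estimating the Weights}

Let $\widehat\J_b$ be the average of $\sum_{t<H}\gamma^t\mathbf r_t$ over the first $b$ trajectories of an i.i.d.\ sequence. Vanilla NPG uses $\widehat\lambda=\nabla f(\widehat\J_{B_1})$. MLMC-NPG sets $\ell=\lfloor\log_2B_{\max}\rfloor$, draws an independent level $Q$ with $\Pr(Q=q)=2^{-q}$ for $q\ge1$, and uses
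\begin{equation}\label{eq:mlmc}
\widehat\lambda=\nabla f(\widehat\J_1)+\mathbf 1_{\{Q\le\ell\}}\,2^Q\bigl(\nabla f(\widehat\J_{2^Q})-\nabla f(\widehat\J_{2^{Q-1}})\bigr).
\end{equation}
This takes $2^Q$ trajectories if $Q\le\ell$, and one otherwise.

\subsection{Estimating the Direction and Updating the Policy}

From a batch of $B$ trajectories, indexed by $i$, form
\begin{equation}\label{eq:est}
\widehat D=\frac1B\sum_{i=1}^B\sum_{h<H}\gamma^hS_h^i(\mathbf r_h^i)^\top,\qquad
\widehat F=\frac{1-\gamma}B\sum_{i=1}^B\sum_{h<H}\gamma^h\psi_h^i(\psi_h^i)^\top .
\end{equation}
Exchanging the order of summation shows that $\widehat D\widehat\lambda$ is the REINFORCE estimator of \cite{GA}. The matrix $\widehat F$ is the one analyzed in \cite[Appendix C]{GA}.\footnote{The pseudocode in \cite{GA} omits the factor $1-\gamma$. The substitution $\omega=(1-\gamma)\omega'$ turns that variant into Algorithm~\ref{alg} with step sizes $(1-\gamma)\alpha$ and $\beta/(1-\gamma)$.}

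\begin{algorithm}[ht]
\caption{NPG with estimated weights \cite{GA}}\label{alg}
\begin{algorithmic}[1]
\For{$k=0,\dots,K-1$}
\State Compute $\widehat\lambda$ under $\pi_{\theta_k}$, and choose $\omega_0^k$
\For{$n=0,\dots,N-1$}
\State Compute $(\widehat D_n,\widehat F_n)$ by \eqref{eq:est} from $B$ fresh trajectories
\State $\omega_{n+1}^k\gets\omega_n^k-\beta(\widehat F_n\omega_n^k-\widehat D_n\widehat\lambda)$
\EndFor
\State $\omega_k\gets\omega_N^k$, \quad $\theta_{k+1}\gets\theta_k+\alpha\omega_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main Results}

\subsection{Assumptions}

\begin{assumption}\label{a:score}
For $\theta,\theta'\in\Theta$ and every $(s,a)$, we have $\|\psi_\theta\|\le G_1$ and $\|\psi_\theta-\psi_{\theta'}\|\le G_2\|\theta-\theta'\|$.
\end{assumption}

\begin{assumption}\label{a:fisher}
There is $\mu>0$ with $F_\theta\succeq\mu I$ for all $\theta$.
\end{assumption}

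\begin{assumption}\label{a:transfer}
For $\theta\in\Theta$, we have $\E_{\nu^*}\bigl[(\lambda_\theta^\top\mathbf A^{\pi_\theta}-(1-\gamma)\psi_\theta^\top\omega_\theta^*)^2\bigr]\le\eb$.
\end{assumption}

\begin{assumption}[Only for Theorem~\ref{thm:npg}]\label{a:second}
Each $\nabla\partial_m f$ is $L_{2,f}$-Lipschitz on $\mathcal X$.
\end{assumption}

\paragraph{Discussion of assumptions.}
Assumption~\ref{a:transfer} is written in the form used in \cite[Appendix A]{GA}. The loss displayed in Section 2 of that paper has an extra factor $1/2$. With that factor, $\eb$ must be replaced by $2\eb$ in the conclusions, which are otherwise false (Appendix~\ref{app:examples}).

We also fix three points that the theorem statements in \cite{GA} leave open.
\begin{enumerate}
\item[(a)] The updates are not projected, so the segments $[\theta_k,\theta_{k+1}]$ are understood to lie in $\Theta$. The proof in \cite[Appendix A]{GA} applies the assumptions along these segments.
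\item[(b)] As in \cite[Appendix G]{GA}, the initial errors are finite constants. That is, $\|\omega_0^k-\omega_{\theta_k}^*\|\le R_0$ and $\Phi(\theta_0)<\infty$, where
\[
\Phi(\theta)=\E_{s\sim d^{\pi^*}}\mathrm{KL}\bigl(\pi^*(\cdot|s)\,\|\,\pi_\theta(\cdot|s)\bigr).
\]
\item[(c)] The constants $\mu$, $G_1$ and $C$ are one-sided bounds, and we choose them with $\mu\le1\le G_1\le C$. This excludes no problem instance.
\end{enumerate}

\subsection{Main Theorems}

Define
\[
\Gamma=\frac{\sqrt M G_1}{(1-\gamma)^2},\qquad
\Lambda=\frac{CMG_1}{(1-\gamma)^2},\qquad
\kappa=\frac{G_1^2}{\mu}\ge1,\qquad
\sigma=\frac{ML_f}{1-\gamma}.
\]
Both theorems use the horizon and inner-loop parameters of \cite{GA}, with $\beta$ taken from its Appendix C:
\begin{equation}\label{eq:params}
H=\Bigl\lceil\frac{2\log(1/\epsilon)}{\log(1/\gamma)}\Bigr\rceil,\qquad
N=\Bigl\lceil\frac{4\Lambda}{\mu^2}\log\frac{R_0^2}{\epsilon^2}\Bigr\rceil,\qquad
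\beta=\frac{\mu}{G_1^2}.
\end{equation}
Throughout, $\epsilon$ is small enough that $\epsilon<R_0$, $(H+1)\epsilon\le1$ and $2\kappa\epsilon^2\le1$. In particular, $\epsilon\le1/2$. The error analysis uses \eqref{eq:params} only through the following consequences, of which the last two use (c):
\begin{equation}\label{eq:used}
\gamma^H\le\epsilon^2,\qquad \beta G_1^2\le1,\qquad e^{-\beta\mu N/4}R_0\le\epsilon .
\end{equation}
The quantity to be bounded is the average gap above the approximation floor,
\[
\Delta_K=f(\J^{\pi^*})-\frac1K\sum_{k=0}^{K-1}\E f(\J^{\pi_{\theta_k}})-\frac{\sqrt{\eb}}{1-\gamma}.
\]

\begin{theorem}[MLMC-NPG]\label{thm:mlmc}
Under Assumptions \ref{a:concave}--\ref{a:transfer}, run Algorithm~\ref{alg} with the weights \eqref{eq:mlmc}, $B_{\max}=\epsilon^{-2}$ and $B=1$. Put $c=2+(24\kappa\Lambda+20\Gamma\sigma)/\mu$. For every $\alpha>0$ and $K\ge1$,
\begin{equation}\label{eq:main}
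\Delta_K\le\frac{\Phi(\theta_0)}{\alpha K}+G_1c\,\epsilon\sqrt\ell+2G_2c^2\alpha\ell .
\end{equation}
In particular, take
\[
\alpha=\frac{\mu\epsilon\log(1/\epsilon)}{4L_JG_1^2},\qquad
L_J=\frac{MCG_2}{(1-\gamma)^2},\qquad K\asymp\frac1{\alpha\epsilon}.
\]
Then $\Delta_K\le\widetilde{\cO}(\epsilon)$, and the expected number of samples is $\widetilde{\cO}(\epsilon^{-2})$.
\end{theorem}

The second part is Theorem 1 of \cite{GA}. With the other constants fixed, $c=\cO((1-\gamma)^{-3})$. Thus \eqref{eq:main} also recovers the dependence $\widetilde{\cO}(\epsilon/(1-\gamma)^4)$ obtained in \cite[Appendix G]{GA}.

\begin{theorem}[Vanilla NPG]\label{thm:npg}
Under Assumptions \ref{a:concave}--\ref{a:second}, $\nabla U$ is $L$-Lipschitz along segments in $\Theta$ for some $L>0$. Fix $0<\alpha\le\mu/(2L)$, for example $\alpha=\mu/(4LG_1^2)$. Run Algorithm~\ref{alg} with the vanilla weights, $B_1=B=\lceil(1-\gamma)^{-2}\epsilon^{-1}\rceil$ and $K\asymp1/(\alpha\epsilon)$. Then $\Delta_K\le\cO(\epsilon)$, and the number of samples is $\widetilde{\cO}(\epsilon^{-2})$.
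\end{theorem}

Theorem 2 of \cite{GA} takes $L=L_J$. That formula does not involve $L_f$, so it is not a smoothness constant in general, and we use a valid one. Theorem~\ref{thm:mlmc} is unaffected, because $L_J$ only scales its step size.

Finally, we record the concave version of the observation of Naskar et al.\ \cite{naskar}. It is not used to prove the theorems.

\begin{proposition}\label{prop:whole}
If Assumptions \ref{a:concave}--\ref{a:transfer} hold with $\Theta=\R^d$, then $U^*-U(\theta)\le\sqrt{\eb}/(1-\gamma)$ for every $\theta$.
\end{proposition}

In that special case, $\Delta_K\le0$ for all parameter choices, even without (b) and (c).

\section{Convergence Analysis in a Single Norm}

\subsection{Proof Overview}

Let $e_k=\omega_k-\omega_{\theta_k}^*$, and let $\E_k$ denote expectation given everything before outer iteration $k$. Lemma~\ref{lem:outer} reduces Theorem~\ref{thm:mlmc} to the conditional mean and second moment of $e_k$. Lemmas~\ref{lem:product} and~\ref{lem:inner} bound both at once by the error in the weights. Lemma~\ref{lem:mlmc} bounds that error. Table~\ref{tab} compares this route with the original.

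\begin{table}[ht]
\centering\small
\caption{Ingredients in the two proofs of Theorem~\ref{thm:mlmc}.}\label{tab}
\begin{tabular}{lll}
\toprule
Ingredient & In \cite{GA} & Here\\
\midrule
KL potential & Lemmas 1 and 8 & Lemma~\ref{lem:outer}\\
Smoothness of $U$ & Lemma 9, quoted from \cite{bai} & not needed\\
Stationary convergence & Lemma 2 & not needed\\
General linear recursions & Theorem 3, quoted from \cite{GA25} & not needed\\
From weights to direction & Lemmas 3 and 4 (four bounds) & Lemmas~\ref{lem:product} and~\ref{lem:inner} (one recursion)\\
MLMC moments & Lemmas 5 and 6 & Lemma~\ref{lem:mlmc}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Convergence Framework for the Outer Loop}

\begin{lemma}[Outer loop]\label{lem:outer}
Let Assumptions \ref{a:concave}--\ref{a:transfer} hold, and put $u_\theta=\E_{\nu^*}\psi_\theta$. For $\theta\in\Theta$,
\begin{equation}\label{eq:gap}
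U^*-U(\theta)\le\frac{\sqrt{\eb}}{1-\gamma}+u_\theta^\top\omega_\theta^* .
\end{equation}
Moreover,
\begin{equation}\label{eq:outer}
\Delta_K\le\frac{\Phi(\theta_0)}{\alpha K}+\frac1K\sum_{k=0}^{K-1}\E\Bigl[G_1\|\E_ke_k\|+\frac{G_2\alpha}2\|\omega_k\|^2\Bigr].
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:outer}.

\subsection{Bias and Variance in One Norm}

For the rest of this section, fix an outer iteration and condition on its past. We write $\E$ for $\E_k$ and drop $\theta_k$ from $\J,\lambda,D,F,\omega^*$. For $0<\eta\le1$, define
\[
\|X\|_\eta=\|\E X\|+\eta\sqrt{\E\|X\|^2}.
\]
This is a norm on square-integrable random vectors, being the sum of a seminorm and a norm.

\begin{lemma}[Independent factors]\label{lem:product}
If the random matrix $A$ is independent of $X$ and $\E A^\top A\preceq a^2I$ with $a\ge0$, then $\|AX\|_\eta\le a\|X\|_\eta$.
\end{lemma}

\begin{proof}
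Every fixed $x$ satisfies $\|\E Ax\|^2\le\E\|Ax\|^2\le a^2\|x\|^2$. Taking $x=\E X$ gives $\|\E AX\|\le a\|\E X\|$. Conditioning on $X$ gives $\E\|AX\|^2\le a^2\E\|X\|^2$.
\end{proof}

\begin{lemma}[Inner loop]\label{lem:inner}
Let Assumptions \ref{a:smooth}--\ref{a:fisher} hold, and let $0<\eta\le\min\{1,\epsilon\sqrt B\}$. For either weight estimator,
\[
\|e_k\|_\eta\le\frac{4\Gamma}{\mu}\|\widehat\lambda-\lambda\|_\eta+\Bigl(2+\frac{24\kappa\Lambda}{\mu}\Bigr)\epsilon .
\]
\end{lemma}

The proof, in Appendix~\ref{app:inner}, applies Lemma~\ref{lem:product} to $A=I-\beta\widehat F_n$ and to $A=\widehat D_n$.

\subsection{MLMC Weight Estimator}

\begin{lemma}\label{lem:mlmc}
Under Assumption~\ref{a:smooth}, the estimator \eqref{eq:mlmc} with $B_{\max}=\epsilon^{-2}$ uses at most $\ell+1$ trajectories in expectation and satisfies $\|\widehat\lambda-\lambda\|_\epsilon\le5\sigma\epsilon\sqrt\ell$.
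\end{lemma}

\begin{proof}
The expected number of trajectories is $\sum_{q=1}^\ell2^{-q}2^q+2^{-\ell}\le\ell+1$.

Each coordinate of a truncated return lies in $[0,1/(1-\gamma)]$, and its mean is within $\epsilon^2/(1-\gamma)$ of the true return. Also, $\nabla f$ is $\sqrt ML_f$-Lipschitz. Hence, for $b\le\epsilon^{-2}$ and $Y_b=\nabla f(\widehat\J_b)-\lambda$,
\begin{equation}\label{eq:batch}
\E\|\widehat\J_b-\J\|^2\le\frac{M}{(1-\gamma)^2}\Bigl(\frac1{4b}+\epsilon^4\Bigr)\le\frac{M}{(1-\gamma)^2b},
\qquad \E\|Y_b\|^2\le\frac{\sigma^2}b .
\end{equation}
Write $\widehat\lambda-\lambda=Y_1+W$, where $W=\mathbf 1_{\{Q\le\ell\}}2^Q(Y_{2^Q}-Y_{2^{Q-1}})$. The mean of $Y_1+W$ telescopes to $\E Y_{2^\ell}$, whose norm is at most $\sigma2^{-\ell/2}\le\sqrt2\,\sigma\epsilon$. Furthermore,
\[
\E\|W\|^2\le\sum_{q=1}^\ell2^q\cdot2\sigma^2\bigl(2^{-q}+2^{1-q}\bigr)=6\sigma^2\ell .
\]
Therefore $\|\widehat\lambda-\lambda\|_\epsilon\le\sigma\epsilon(\sqrt2+1+\sqrt{6\ell})\le5\sigma\epsilon\sqrt\ell$.
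\end{proof}

\subsection{Vanilla Weights under Second-Order Smoothness}

The next lemma is needed only for Theorem~\ref{thm:npg}. It is the Taylor argument of \cite{GA}, expressed in our norm.

\begin{lemma}\label{lem:vanilla}
Let Assumptions \ref{a:smooth} and \ref{a:second} hold, and let $(1-\gamma)^{-2}\epsilon^{-1}\le b\le\epsilon^{-2}$. Then $\|Y_b\|_{\sqrt\epsilon}\le(2ML_f+M^{3/2}L_{2,f})\epsilon$.
\end{lemma}

\begin{proof}
The range of $b$ forces $\epsilon\le1-\gamma$, so $\|\E\widehat\J_b-\J\|\le\sqrt M\epsilon$. By \eqref{eq:batch}, $\E\|\widehat\J_b-\J\|^2\le M\epsilon$ and $\E\|Y_b\|^2\le M^2L_f^2\epsilon$. Expand $\partial_mf$ at $\J$ and use $\|\nabla\partial_mf\|\le L_f$. Each coordinate of $\E Y_b$ then has absolute value at most
\[
L_f\|\E\widehat\J_b-\J\|+\tfrac12L_{2,f}\E\|\widehat\J_b-\J\|^2\le(\sqrt ML_f+ML_{2,f})\epsilon .
\]
Multiply by $\sqrt M$ and add $\sqrt{\epsilon\,\E\|Y_b\|^2}\le ML_f\epsilon$.
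\end{proof}

\section{Conclusion}

The $\widetilde{\cO}(\epsilon^{-2})$ guarantee for MLMC-NPG follows from the KL potential inequality, the MLMC moment calculation and one contraction. The weight estimator enters the error analysis only through the number $\|\widehat\lambda-\lambda\|_\eta$. For this reason, the same inner-loop lemma serves both the MLMC and the vanilla method.

\appendix

\section{Proof of Lemma \ref{lem:outer}}\label{app:outer}

Apply concavity, then \eqref{eq:pd}, and then Jensen's inequality with Assumption~\ref{a:transfer}:
\[
U^*-U(\theta)\le\lambda_\theta^\top(\J^{\pi^*}-\J^{\pi_\theta})
=\frac{\E_{\nu^*}[\lambda_\theta^\top\mathbf A^{\pi_\theta}]}{1-\gamma}
\le\frac{\sqrt{\eb}}{1-\gamma}+u_\theta^\top\omega_\theta^* .
\]
This is \eqref{eq:gap}. By Assumption~\ref{a:score}, $\log\pi_\theta(a|s)$ is $G_1$-Lipschitz and $G_2$-smooth on $[\theta_k,\theta_{k+1}]$. So every $\Phi(\theta_k)$ is finite, and
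\[
\Phi(\theta_k)-\Phi(\theta_{k+1})=\E_{\nu^*}\log\frac{\pi_{\theta_{k+1}}}{\pi_{\theta_k}}
\ge\alpha\,u_{\theta_k}^\top(\omega_{\theta_k}^*+e_k)-\frac{G_2\alpha^2}2\|\omega_k\|^2 .
\]
The vector $u_{\theta_k}$ is determined by the past, so $\E_k[u_{\theta_k}^\top e_k]\ge-G_1\|\E_ke_k\|$. Bound $u_{\theta_k}^\top\omega_{\theta_k}^*$ from below by \eqref{eq:gap}, take expectations, sum over $k<K$ and divide by $\alpha K$. Since $\Phi(\theta_K)\ge0$, this gives \eqref{eq:outer}. \qed

\section{Proof of Lemma \ref{lem:inner}}\label{app:inner}

The error $x_n=\omega_n^k-\omega^*$ satisfies
\begin{equation}\label{eq:rec}
x_{n+1}=(I-\beta\widehat F_n)x_n+\beta\widehat D_n(\widehat\lambda-\lambda)+\beta Z_n,
\qquad Z_n=\widehat D_n\lambda-\widehat F_n\omega^* .
\end{equation}

\paragraph{Bounding the coefficients.}
We have $\|S_h\mathbf r_h^\top\|\le(h+1)\sqrt MG_1$ and $\sum_{h\ge j}(h+1)\gamma^h\le(j+1)\gamma^j/(1-\gamma)^2$. Use this with $j=0$ and $j=H$, recalling that $(H+1)\gamma^H\le\epsilon$. Together with the geometric series for $F$, this gives
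\[
\|D\|,\|\widehat D_n\|\le\Gamma,\qquad
\|\E\widehat D_n-D\|\le\Gamma\epsilon,\qquad
0\preceq\widehat F_n\preceq G_1^2I,\qquad
\|\E\widehat F_n-F\|\le G_1^2\epsilon^2\le\frac\mu2 .
\]
Also $\Gamma\|\lambda\|\le\Lambda$, and hence $\|\omega^*\|\le\Lambda/\mu$.

The vector $Z_n$ is an average of $B$ i.i.d.\ vectors of norm at most $\Lambda+\kappa\Lambda\le2\kappa\Lambda$. Because $D\lambda=F\omega^*$, its mean has norm at most $\Lambda\epsilon+\kappa\Lambda\epsilon^2\le2\kappa\Lambda\epsilon$. Therefore
\[
\|Z_n\|_\eta\le(1+\eta)\|\E Z_n\|+\frac{2\kappa\Lambda\eta}{\sqrt B}\le6\kappa\Lambda\epsilon .
\]

\paragraph{The contraction.}
By \eqref{eq:used}, the symmetric matrix $A_n=I-\beta\widehat F_n$ satisfies $0\preceq A_n\preceq I$. Thus
\[
\E A_n^2\preceq\E A_n\preceq(1-\beta\mu/2)I\preceq(1-\beta\mu/4)^2I .
\]
The $n$th batch is independent of $(x_n,\widehat\lambda)$. Applying the triangle inequality and Lemma~\ref{lem:product} to \eqref{eq:rec} gives
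\[
\|x_{n+1}\|_\eta\le(1-\beta\mu/4)\|x_n\|_\eta+\beta\bigl(\Gamma\|\widehat\lambda-\lambda\|_\eta+6\kappa\Lambda\epsilon\bigr).
\]
The three terms of \eqref{eq:rec} need not be independent of each other. It is therefore harmless that $\widehat\lambda$ is reused, and that $\widehat D_n$ and $\widehat F_n$ share a batch. Since $\|x_0\|_\eta\le2R_0$, summing the geometric series yields
\[
\|x_N\|_\eta\le2e^{-\beta\mu N/4}R_0+\frac4\mu\bigl(\Gamma\|\widehat\lambda-\lambda\|_\eta+6\kappa\Lambda\epsilon\bigr).
\]
The first term is at most $2\epsilon$ by \eqref{eq:used}, and $x_N=e_k$. \qed

\section{Proof of Theorems \ref{thm:mlmc} and \ref{thm:npg}}

\subsection{Proof of Theorem \ref{thm:mlmc}}

Lemmas~\ref{lem:inner} and~\ref{lem:mlmc} with $\eta=\epsilon$ give $\|e_k\|_\epsilon\le c\,\epsilon\sqrt\ell$, conditionally on the past. Since $\|\omega_{\theta_k}^*\|\le\Lambda/\mu\le c$, it follows that
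\[
\|\E_ke_k\|\le c\,\epsilon\sqrt\ell,\qquad \E_k\|\omega_k\|^2\le(c+c\sqrt\ell)^2\le4c^2\ell .
\]
Substituting in \eqref{eq:outer} proves \eqref{eq:main}.

For the stated $\alpha$ and $K$, each term of \eqref{eq:main} is $\cO(\epsilon\log^2(1/\epsilon))$. The expected number of samples is at most $HK(\ell+1+N)$. This is $\widetilde{\cO}(\epsilon^{-2})$, because $K=\cO(\epsilon^{-2})$ and $H,\ell,N=\cO(\log(1/\epsilon))$. \qed

\subsection{Proof of Theorem \ref{thm:npg}}

\paragraph{Existence of $L$.}
Work along a segment in $\Theta$. The density $p_\theta$ of the first $h+1$ state-action pairs satisfies $\nabla p_\theta=p_\theta S_h$, so it is $(h+1)G_1$-Lipschitz in the $L^1$ norm. The sum $S_h$ is bounded by $(h+1)G_1$ and is $(h+1)G_2$-Lipschitz. By \eqref{eq:pg}, $D_\theta$ is Lipschitz with constant
\[
L_D=\sqrt M\sum_{h\ge0}\gamma^h\bigl((h+1)^2G_1^2+(h+1)G_2\bigr)<\infty .
\]
The weights $\lambda_\theta$ are $\sqrt ML_f\Gamma$-Lipschitz. Hence $L=\sqrt M(CL_D+L_f\Gamma^2)$ is a Lipschitz constant for $\nabla U=D_\theta\lambda_\theta$.

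\paragraph{Bounding the gap.}
For small $\epsilon$ we have $B_1\le\epsilon^{-2}$. Lemmas~\ref{lem:inner} and~\ref{lem:vanilla} with $\eta=\sqrt\epsilon$ then give $\|e_k\|_{\sqrt\epsilon}\le c'\epsilon$ for a constant $c'$. Thus $\|\E_ke_k\|\le c'\epsilon$ and $\E_k\|e_k\|^2\le(c')^2\epsilon$. At $\theta_k$ we have $\nabla U=F\omega^*$, so
\[
2\nabla U^\top\omega_k=(\omega^*)^\top F\omega^*+\omega_k^\top F\omega_k-e_k^\top Fe_k\ge\mu\|\omega_k\|^2-G_1^2\|e_k\|^2 .
\]
By $L$-smoothness and $\alpha L\le\mu/2$,
\[
U(\theta_{k+1})-U(\theta_k)\ge\frac{\alpha\mu}4\|\omega_k\|^2-\frac{\alpha G_1^2}2\|e_k\|^2 .
\]
Use this to bound $\alpha\|\omega_k\|^2$ in \eqref{eq:outer}. The values of $U$ telescope, and
\[
\Delta_K\le\frac{\Phi(\theta_0)}{\alpha K}+G_1c'\epsilon+\frac{4G_2\max_{\mathcal X}|f|}{\mu K}+G_2\kappa\alpha(c')^2\epsilon=\cO(\epsilon).
\]
The number of samples is $HK(B_1+NB)=\widetilde{\cO}(\epsilon^{-2})$. \qed

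\section{Proof of Proposition \ref{prop:whole}}

We follow \cite{naskar}, replacing Ekeland's principle by its usual finite-dimensional proof. Fix $\theta$ and $t>0$. Since $U$ is continuous and bounded, $U(x)+t\|x-\theta\|$ has a minimizer $z\in\R^d$. Then $U(z)\le U(\theta)$. Also $U(x)\ge U(z)-t\|x-z\|$ for all $x$, so $\|\nabla U(z)\|\le t$ and $\|\omega_z^*\|\le t/\mu$. By \eqref{eq:gap} at $z$,
\[
U^*-U(\theta)\le U^*-U(z)\le\frac{\sqrt{\eb}}{1-\gamma}+\frac{G_1t}\mu .
\]
Let $t\to0$. \qed

\section{Two Examples}\label{app:examples}

These examples concern the scope of Theorem~\ref{thm:mlmc} and play no part in its proof. Let $d=M=1$ and $f(x)=x$, and let the actions be the points of a circle. The process spends one step in a start state and then stays in an absorbing state.

In the start state, the upper half-circle pays $1$ and the lower half pays $0$. The policy chooses the upper half with probability $p$ and is uniform within each half. The absorbing state pays nothing. There, the policy has density proportional to $e^{\delta\cos(a-\theta)}$, where $0<\delta<1/4$. Its score $\delta\sin(a-\theta)$ has a second moment $\iota\in(0,\delta^2]$ that does not depend on $\theta$.

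Let $\pi^*$ be uniform on the upper half-circle in the start state, and uniform on the circle afterwards. Then $U=p$, $U^*=1$ and $\Phi$ is finite.

\paragraph{Proposition \ref{prop:whole} fails for general $\Theta$.}
Take $\gamma=1/2$, $p=1/(1+e^{-\theta})$ and $\Theta=[0,\infty)$, and put $v=p(1-p)$. The score is bounded and Lipschitz, and for every real $\theta$,
\[
F_\theta=\frac{v+\iota}2\ge\frac\iota2,\qquad (1-\gamma)\omega_\theta^*=\frac v{v+\iota}.
\]
For $\theta\ge0$, the residual in Assumption~\ref{a:transfer} on the rewarded actions is $(1-p)\iota/(v+\iota)\le\iota/p\le\delta$. In the absorbing state its absolute value is also at most $\delta$. So the assumptions hold with $\eb=\delta^2$, and the floor is $2\delta$. The gap at $\theta_0=0$ is $1/2$.

Condition (a) holds as well. Indeed, $\widehat\lambda=1$, $\widehat D_n\ge0$ and $1-\beta\widehat F_n\ge0$. Starting from $\omega_0^k=0$, every $\omega_k$ is therefore nonnegative, and the iterates stay in $\Theta$. Here Theorem~\ref{thm:mlmc} certifies an improvement from $1/2$ to $2\delta+\widetilde{\cO}(\epsilon)$.

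\paragraph{The loss in Assumption \ref{a:transfer} cannot be halved.}
Take $\gamma=1/4$, $p\equiv1/2$ and $\Theta=\R$. Then $F_\theta=\iota/4$ and $\omega_\theta^*=0$, and every $\pi_\theta$ has gap $1/2$. The mean squared residual is $3/16$. Setting $\eb=3/32$ would give the floor $1/\sqrt6<1/2$, which no policy in the class approaches.

\end{document}
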